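\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\osc}[1]{\|#1\|_{\sim}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A sharp thermodynamic threshold for the regularity and the complexity of moiety conserved steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a reversible mass-action network can be driven from thermodynamic equilibrium before its steady state equation may become singular or hard to solve. The answer involves the largest affinity $\A$ of an elementary cycle and a constant $\Gamma$ that depends only on the stoichiometry. If $\Gamma\tanh(\A/4)<1$, then for all reaction speeds and all moiety totals the steady state is unique and nonsingular, and an iteration of convex programs converges to it from every starting point. If $\Gamma\tanh(\A/4)=1$, the steady state is still unique, and H\"older metric subregularity holds with order $1/3$. The threshold is exact for every integer $\Gamma\ge2$: immediately above it, arbitrary singularities occur up to any finite order, and the H\"older order can be arbitrarily small. For mass conserving networks, computing an approximate steady state passes from polynomial time to PPAD-complete at the same threshold. When $\Gamma=2$, the transition takes place at $\A=\ln 9$, already among bimolecular networks.
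\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F,R\in\mathbb{Z}_+^{m\times n}$ be the forward and reverse stoichiometric matrices of a network with $m$ species and $n$ reversible reactions. Let $k_f,k_r\in\R^n_{++}$ be its rate constants and $c_0\in\R^m_{++}$ an initial concentration. The matrix $N:=R-F$ has no zero column, and its rank is denoted by $r$. Let $\bar N$ consist of $r$ independent rows of $N$, let the rows of $L$ be a basis of $\ker N^T$, and set $l_0:=Lc_0$. We study the system of nonlinear equations
\begin{equation}\label{eq:h}
h(x):=\begin{pmatrix}\bar N\left(k_f\circ\exp(F^Tx)-k_r\circ\exp(R^Tx)\right)\\ L\exp(x)-l_0\end{pmatrix}=0,\qquad x\in\R^m,
\end{equation}
where $\circ$ and $\exp$ act componentwise. Its solution set $\Omega$ consists of the logarithms of the positive \emph{moiety conserved steady states}. The network is \emph{mass conserving} if $\ker N^T$ contains a positive vector.

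Solutions of~\eqref{eq:h} always exist~\cite{Boros}; see~\cite{FT12} for an earlier result on nonnegative steady states. They have been computed by difference of convex programming~\cite{AFV18}, by Levenberg--Marquardt methods~\cite{AAFV,AFV22} and, recently, through conic optimisation~\cite{FT26}.

Our starting point is the work of Ahookhosh, Arag\'on Artacho, Fleming and Vuong~\cite{AAFV}. The standard theory of fast convergence for the Levenberg--Marquardt method requires $h$ to be metrically subregular, and those authors report that they could not establish this for~\eqref{eq:h}. They developed instead a theory under H\"older metric subregularity, later extended to inexact steps in~\cite{SRA}. It applies to~\eqref{eq:h} because $h$ is analytic, but the exponents are unknown, and the resulting guarantee is local and sublinear. Three questions are left. When is $h$ metrically subregular? Which H\"older orders occur when it is not? When can~\eqref{eq:h} be solved efficiently without a good starting point?

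Under detailed balance, the steady state is unique and solves a convex program~\cite{HJ}. Perturbing this case gives a neighbourhood whose size depends on the kinetic parameters, which are seldom known. Structural criteria such as injectivity~\cite{CF} hold for all parameters, but only for special networks. In general, the steady states are finite in number for generic parameters~\cite{FHP}, although they can form a continuum~\cite{BCY}.

Another line of research measures the distance from equilibrium by the \emph{affinities} of the cycles of the network, that is, by the free energy dissipated in one turn. Owen, Gingrich and Horowitz~\cite{OGH} bounded the response of a Markov chain to a change in the speed of one transition by $\tanh(\A/4)$, where $\A$ is the largest cycle affinity. Their proof uses the matrix-tree theorem. Related inequalities between response and fluctuations in reaction networks are studied in~\cite{CH}. For general networks, Liang, De Los Rios and Busiello~\cite{LDB} used conformal decompositions of the flux to confine the steady states to a region determined by the cycle affinities. Such bounds locate the steady states, but do not show that they are unique or regular.

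In this paper we answer the three questions in terms of $\A$ and of a stoichiometric constant $\Gamma$, both defined in Section~\ref{sec:prelim}. The answers are as follows.
\begin{itemize}
\item If $\Gamma\tanh(\A/4)<1$, then~\eqref{eq:h} has a unique solution, $\nabla h$ is nonsingular there, and a simple iteration converges globally at the linear rate $\Gamma\tanh(\A/4)$ (Theorem~\ref{thm:below}). For mass conserving networks this leads to a polynomial time algorithm (Theorem~\ref{thm:poly}).
\item If $\Gamma\tanh(\A/4)=1$, then the solution is unique and $h$ is H\"older metrically subregular of order $1/3$ (Theorem~\ref{thm:at}). This order cannot be improved.
\item For every integer $\Gamma\ge2$ and every affinity beyond the threshold, there are networks whose best H\"older order is any prescribed number $1/k$, $k=1,2,\dots$ (Theorem~\ref{thm:jets}). Moreover, solving~\eqref{eq:h} to a constant accuracy is PPAD-complete (Theorem~\ref{thm:ppad}).
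\end{itemize}
Theorems~\ref{thm:below} and~\ref{thm:at} hold for every reversible network, with no restriction on its size, deficiency, molecularity, reaction speeds or moiety totals. We are not aware of an earlier sharp criterion of this generality. The main step is Proposition~\ref{prop:key}, a counterpart of the inequality of~\cite{OGH} for arbitrary stoichiometry. The coincidence of a uniqueness threshold with a computational one is analogous to the theorems of Weitz~\cite{Weitz} and Sly~\cite{Sly} for the hard-core model.

Section~\ref{sec:prelim} introduces the two constants and some tools. Section~\ref{sec:below} treats networks below and on the threshold, and Section~\ref{sec:above} those above it. Section~\ref{sec:conclusion} discusses the limits of the results.

\section{Cycle affinities and synthesis lengths}\label{sec:prelim}

We first fix the regularity notion used in~\cite{AAFV}.

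\begin{definition}
The mapping $h$ is \emph{H\"older metrically subregular} of order $\delta>0$ at $x^*\in\Omega$ if $\dist(x,\Omega)\le K\|h(x)\|^\delta$ for some $K>0$ and all $x$ near $x^*$. When $\delta=1$, it is \emph{metrically subregular}.
\end{definition}

We split the data into an antisymmetric and a symmetric part by setting
\[
\kappa:=\ln k_f-\ln k_r,\qquad b:=\tfrac12(\ln k_f+\ln k_r),\qquad M:=\tfrac12(F+R).
\]
The vector $\kappa$ contains the logarithms of the equilibrium constants, and $b$ those of the reaction speeds. We write $M_j$ for the $j$th column of $M$.

\begin{definition}
An \emph{elementary cycle} is a nonzero vector $g\in\ker N$ with inclusion-minimal support, scaled so that the smallest of its nonzero entries in absolute value is $\pm1$. The \emph{affinity} of the system is
\[
\A:=\max\{|g^T\kappa|: g\text{ is an elementary cycle}\},
\]
with $\A:=0$ if $\ker N=\{0\}$. We set $\tau:=\tanh(\A/4)$.
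\end{definition}

Thus $\A=0$ is exactly the condition of detailed balance. Write $j\sim j'$ if $j=j'$ or if the support of some elementary cycle contains both reactions. This is an equivalence relation, whose classes are the connected components of the column matroid of $N$ \cite[Section~4.1]{Oxley}. We shall use the seminorm
\[
\osc{s}:=\max_{j\sim j'}|s_j-s_{j'}|,\qquad s\in\R^n.
\]

\begin{definition}
The \emph{synthesis length} of $y\in\R^m$ is
\[
\ell(y):=\max\left\{\|N_{IJ}^{-1}y_I\|_1: N_{IJ}\text{ is a nonsingular $r\times r$ submatrix of }N\right\}.
\]
The \emph{gain} of the network is $\Gamma:=\max_{j\sim j'}\ell(M_j-M_{j'})$.
\end{definition}

If the $m-r$ species outside $I$ are freely available, then $N_{IJ}^{-1}y_I$ is the only way of producing $y$ with the reactions in $J$. Hence $\ell(y)$ counts the reaction events in the longest such route. The gain depends only on $(F,R)$, and the affinity only on $(N,\kappa)$. Neither depends on $b$ or $c_0$.

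We need two classical facts from linear algebra.

\begin{fact}[\cite{Rock}]\label{fact:conf}
Every $v\in\ker N$ is a finite sum $v=\sum_g\alpha_g g$, with $\alpha_g>0$, of elementary cycles satisfying $g_jv_j>0$ whenever $g_j\ne0$. In particular, $|v_j|=\sum_g\alpha_g|g_j|$ for all $j$.
\end{fact}

\begin{fact}[\cite{BT}]\label{fact:basic}
Let $Q$ be a matrix of full row rank and $D$ a positive diagonal matrix. Then $DQ^T(QDQ^T)^{-1}$ is a convex combination of the matrices $Q_J^{-1}$, padded with zero rows outside $J$, where $J$ runs over the column bases of $Q$.
\end{fact}

Fact~\ref{fact:basic} follows by differentiating the Cauchy--Binet expansion of $\det(Q'DQ^T)$ with respect to $Q'$ at $Q'=Q$. The next example shows where a threshold should be expected.

\begin{example}\label{ex:schlogl}
Let $\gamma\ge2$ be an integer and $\omega>1$. Consider the reactions
\[
(\gamma+1)A\rightleftharpoons\gamma A+B,\qquad \gamma B+A\rightleftharpoons(\gamma+1)B,
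\]
with rate constants $(1,\omega)$ and $(\omega,1)$, and total concentration $A+B=1$. For $\gamma=2$ this is a mass conserving form of Schl\"ogl's model~\cite{Schlogl}. The elementary cycles are $\pm(1,-1)$, so $\A=2\ln\omega$, $\tau=\frac{\omega-1}{\omega+1}$ and $\Gamma=\gamma$. With $z:=\ln(B/A)$, the net production of $B$ equals
\[
2A^{\gamma+1}e^{(\gamma+1)z/2}\left(\omega\sinh\frac{(\gamma-1)z}{2}-\sinh\frac{(\gamma+1)z}{2}\right).
\]
If $\Gamma\tau=1$, that is, $\omega=\frac{\gamma+1}{\gamma-1}$, the last factor is $-\frac{\gamma(\gamma+1)}{12}z^3+O(z^5)$. The best H\"older order at $z=0$ is then $1/3$. If $\Gamma\tau>1$, that factor is odd, has a positive slope at $0$ and tends to $-\infty$ as $z\to+\infty$, so there are at least three steady states. For $\gamma=2$ we recover the well-known critical affinity $\ln9$.
\end{example}

\section{Regularity and computation up to the threshold}\label{sec:below}

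The net rate of reaction $j$ is $2e^{u_j}\sinh(a_j/2)$, where $u=b+M^Tx$ and $a=\kappa-N^Tx$. We freeze the first factor and regard $u\in\R^n$ as a parameter. Define
\[
a(x):=\kappa-N^Tx,\qquad v_j(x,u):=2e^{u_j}\sinh\frac{a_j(x)}2,\qquad
H(x,u):=\begin{pmatrix}\bar Nv(x,u)\\ L\exp(x)-l_0\end{pmatrix},
\]
so that $h(x)=H(x,b+M^Tx)$. The frozen system reduces to two convex programs. A different representation of steady states as fixed points of a parametric convex program was used in~\cite{Akle}, and the bound on $a$ in the next result is due to~\cite{LDB}.

\begin{proposition}\label{prop:frozen}
For every $u\in\R^n$, the mapping $H(\cdot,u)$ has exactly one zero $X(u)$, and $D_xH$ is nonsingular. The mapping $X$ is analytic and bounded, and $\|a(X(u))\|_\infty\le\A$. Moreover, $\Omega$ is the set of fixed points of $x\mapsto X(b+M^Tx)$, and it is nonempty.
\end{proposition}

\begin{proof}
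The equation $\bar Nv=0$ is equivalent to $Nv=0$. It says that $a(x)$ solves
\begin{equation}\label{eq:P1}
\min\Big\{\sum_je^{u_j}\cosh(a_j/2): a\in\kappa+\im N^T\Big\}.
\end{equation}
The objective is strictly convex and coercive, so $a(x)$ is uniquely determined; call it $a$. Let $\hat x$ be the solution of $N^T\hat x=\kappa-a$ of least norm. Then $x\in\hat x+\im L^T$, and $L\exp(x)=l_0$ says that $x$ solves
\begin{equation}\label{eq:P2}
\min\Big\{\sum_ie^{x_i}-c_0^Tx: x\in\hat x+\im L^T\Big\}.
\end{equation}
As $c_0>0$, this objective is also strictly convex and coercive. Hence $X(u)$ exists and is unique.

Put $W:=\diag(e^{u_j}\cosh(a_j/2))$ and $C:=\diag(e^{x_i})$. Then
\[
D_xH(x,u)d=\left(-\bar NWN^Td,\ LCd\right).
\]
If this vanishes, then $NWN^Td=0$, so $N^Td=0$ and $d\in\im L^T$. Therefore $d^TCd=0$ and $d=0$. By the implicit function theorem, $X$ is analytic.

Apply Fact~\ref{fact:conf} to $v=v(X(u),u)$. Since $a_j$ and $v_j$ have the same sign, each cycle $g$ of the decomposition satisfies
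\begin{equation}\label{eq:budget}
\sum_j|g_j||a_j|=g^Ta=g^T\kappa\le\A.
\end{equation}
If $a_j\neq0$, one of these cycles has $|g_j|\ge1$, and so $|a_j|\le\A$. Thus $\hat x$ is bounded independently of $u$, and so is $X(u)$ by coercivity in~\eqref{eq:P2}. The description of $\Omega$ is immediate, and Brouwer's theorem gives a fixed point.
\end{proof}

The following estimate is the basis of all the results in this section. Its remainder term will be needed only on the threshold.

\begin{proposition}\label{prop:key}
For all $y\in\R^m$ and $u,u'\in\R^n$,
\begin{equation}\label{eq:lip}
\left|y^T(X(u)-X(u'))\right|\le\tau\,\ell(y)\,\osc{u-u'}.
\end{equation}
More precisely, suppose that $\A>0$. There are a constant $c_\A>0$ and, for each $y$, an analytic mapping $u\mapsto\xi\in\R^n$ with the following property. For all $u,s\in\R^n$, the vectors $a:=a(X(u))$ and $d:=DX(u)s$ satisfy $y^Td=\xi^TN^Td$ and
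\begin{equation}\label{eq:key}
|y^Td|\le\Big(\tau\,\ell(y)-c_\A\sum_j|\xi_j|\left(|a_j|-\tfrac\A2\right)^2\Big)\osc{s}.
\end{equation}
\end{proposition}

\begin{proof}
If $\A=0$, then $a(X(u))=0$ for all $u$, so $X$ is constant. If $\A>0$, then~\eqref{eq:lip} follows from~\eqref{eq:key} by integration along a segment. We prove~\eqref{eq:key} in four steps, with $v$, $W$ and $C$ evaluated at $(X(u),u)$.

\emph{Step 1: an adjoint flux.} Differentiating $H(X(u),u)=0$ gives
\begin{equation}\label{eq:lin}
\bar NWN^Td=\bar N(v\circ s),\qquad LCd=0.
\end{equation}
Let $z:=CL^T(LCL^T)^{-1}Ly$, with $z:=0$ if $r=m$. Then $z^Td=0$ and $y-z\in\ker L=\im N$. Denoting by a bar the restriction to the rows of $\bar N$, define
\[
p:=(\bar NW\bar N^T)^{-1}(\bar y-\bar z),\qquad w:=\bar N^Tp,\qquad \xi:=Ww.
\]
These vectors are analytic in $u$, and $N\xi=y-z$. By~\eqref{eq:lin},
\begin{equation}\label{eq:adj}
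y^Td=\xi^TN^Td=p^T\bar NWN^Td=\sum_jw_jv_js_j.
\end{equation}

\emph{Step 2: the size of the adjoint flux.} By Fact~\ref{fact:basic} for $L$, the vector $z$ is a convex combination of vectors $z^S$, each supported on a column basis $S$ of $L$ and satisfying $Lz^S=Ly$. By Fact~\ref{fact:basic} for $\bar N$, the vector $\xi$ is then a convex combination of vectors $\xi^{S,J}$, each supported on a column basis $J$ of $\bar N$ and satisfying $N\xi^{S,J}=y-z^S$.

Let $I$ be the complement of $S$. A vector of $\im N=\ker L$ that vanishes on $I$ is zero, because $L_S$ is nonsingular. Hence $N_{IJ}$ is nonsingular, and $\xi^{S,J}_J=N_{IJ}^{-1}y_I$. It follows that
\begin{equation}\label{eq:xi}
\|\xi\|_1\le\ell(y).
\end{equation}

\emph{Step 3: two inequalities on each cycle.} Let $v=\sum_g\alpha_gg$ be as in Fact~\ref{fact:conf}, and put $U_g:=\sum_j|g_jw_j|$. Since $g^Tw=0$, the positive terms $g_jw_j$ add up to $U_g/2$ and the negative ones to $-U_g/2$. Therefore
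\[
\Big|\sum_jg_jw_js_j\Big|\le\frac{U_g}2\osc{s}.
\]
For the same reason, $|w_j|\le|g_jw_j|\le U_g/2$ on the support of $g$. Together with~\eqref{eq:budget}, this yields
\[
\sum_j|g_jw_j||a_j|\le\frac{U_g}{2}\sum_j|g_j||a_j|\le\frac\A2U_g.
\]
Multiply both inequalities by $\alpha_g$ and sum over $g$. With $t_j:=\tanh(|a_j|/2)$ we have $\sum_g\alpha_g|g_jw_j|=|v_jw_j|=2t_j|\xi_j|$. In view of~\eqref{eq:adj}, we obtain
\begin{equation}\label{eq:two}
|y^Td|\le\osc{s}\sum_jt_j|\xi_j|
\qquad\text{and}\qquad
\sum_jt_j|\xi_j|\left(|a_j|-\tfrac\A2\right)\le0.
\end{equation}

\emph{Step 4: convexity.} The function $t\mapsto\coth(t/2)$ is decreasing on $]0,\infty[$ and has a positive second derivative. Its tangent at $\A/2$ is $t\mapsto\tau^{-1}-\lambda(t-\A/2)$, with $\lambda>0$. Define
\[
\Delta(t):=\tau-\tanh(t/2)+\lambda\tau\tanh(t/2)\left(t-\tfrac\A2\right).
\]
For $t>0$, this is $\tau\tanh(t/2)$ times the gap between $\coth(t/2)$ and the tangent, and $\Delta(0)=\tau$. So $\Delta$ is positive on $[0,\A]$, except for a zero of order exactly two at $\A/2$. Hence $\Delta(t)\ge c_\A(t-\A/2)^2$ on $[0,\A]$ for some $c_\A>0$. The second inequality in~\eqref{eq:two} now gives
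\[
c_\A\sum_j|\xi_j|\left(|a_j|-\tfrac\A2\right)^2\le\sum_j|\xi_j|\Delta(|a_j|)\le\tau\|\xi\|_1-\sum_jt_j|\xi_j|.
\]
Combining this with~\eqref{eq:xi} and the first inequality in~\eqref{eq:two} proves~\eqref{eq:key}.
\end{proof}

Let $\Phi(u):=b+M^TX(u)$. Taking $y=M_j-M_{j'}$ with $j\sim j'$ in~\eqref{eq:lip}, we find
\begin{equation}\label{eq:contr}
\osc{\Phi(u)-\Phi(u')}\le\Gamma\tau\,\osc{u-u'},\qquad\forall u,u'\in\R^n.
\end{equation}
This yields our first main result.

\begin{theorem}\label{thm:below}
Assume that $\Gamma\tanh(\A/4)<1$. Then~\eqref{eq:h} has exactly one solution $x^*$, and the following holds.
\begin{enumerate}
\item[(i)] The matrix $\nabla h(x^*)$ is nonsingular, so $h$ is metrically subregular at $x^*$.
\item[(ii)] For every $x_0\in\R^m$, the sequence $x_{k+1}:=X(b+M^Tx_k)$ converges to $x^*$, with
\[
|y^T(x_{k+1}-x^*)|\le\tau\,\ell(y)\,(\Gamma\tau)^k\,\osc{M^T(x_0-x^*)},\qquad\forall y\in\R^m.
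\]
\item[(iii)] If both rate constants of each reaction $j$ are multiplied by $e^{s_j}$, the new solution $x^s$ satisfies
\[
|y^T(x^s-x^*)|\le\frac{\tau\,\ell(y)}{1-\Gamma\tau}\osc{s},\qquad\forall y\in\R^m.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Pick $x^*\in\Omega$ and let $u^*:=b+M^Tx^*$, so that $X(u^*)=x^*$ and $\Phi(u^*)=u^*$. The vectors $u_k:=b+M^Tx_k$ satisfy $u_{k+1}=\Phi(u_k)$, and (ii) follows from~\eqref{eq:contr} and~\eqref{eq:lip}. Applying (ii) with $x_0\in\Omega$ proves uniqueness.

For (i), let $Dh(x^*)d=0$. This reads $D_xH\,d+D_uH\,M^Td=0$, that is, $d=DX(u^*)M^Td$. By~\eqref{eq:contr}, $\osc{M^Td}\le\Gamma\tau\osc{M^Td}$. So $\osc{M^Td}=0$, and $d=0$ by~\eqref{eq:lip}.

The change in (iii) replaces $b$ by $b+s$ and leaves $\A$, $\Gamma$ and $X$ unchanged. Thus $x^s=X(u^s)$, where $u^s=s+\Phi(u^s)$. By~\eqref{eq:contr}, $\osc{u^s-u^*}\le\osc{s}/(1-\Gamma\tau)$, and~\eqref{eq:lip} concludes the proof.
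\end{proof}

Since $h$ is analytic, part (i) allows us to apply \cite[Corollary~1]{AAFV} with both H\"older exponents equal to one.

\begin{corollary}
Assume that $\Gamma\tanh(\A/4)<1$. Then the adaptive Levenberg--Marquardt method of~\cite{AAFV}, with regularisation exponent $\eta\in{]0,2]}$, converges locally to $x^*$ with order $1+\min\{\eta,1\}$.
\end{corollary}

\begin{remark}
Running the iteration in (ii) amounts to solving~\eqref{eq:P1} and~\eqref{eq:P2} alternately, and does not require $\Gamma$ or $\A$ to be known. Upper bounds on them suffice to apply the theorem. For instance, if the network is bimolecular and $N$ is totally unimodular, then $\ell(y)\le r\|y\|_1$ and $\Gamma\le4r$, so $\A\le1/r$ is enough. If $\Gamma\le1$, the theorem applies at every affinity.
\end{remark}

\subsection{H\"older metric subregularity on the threshold}

Metric subregularity can fail when $\Gamma\tau=1$, as Example~\ref{ex:schlogl} shows. We prove next that no network on the threshold has a smaller order than that example.

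\begin{theorem}\label{thm:at}
Assume that $\Gamma\tanh(\A/4)=1$. Then~\eqref{eq:h} has exactly one solution $x^*$, and $h$ is H\"older metrically subregular of order $1/3$ at $x^*$.
\end{theorem}

\begin{proof}
Pick $x^*\in\Omega$ and let $u^*:=b+M^Tx^*$. We claim that there are $c,t_0>0$ such that, for all $u\in\R^n$,
\begin{equation}\label{eq:cubic}
\osc{\Phi(u)-u^*}\le\rho-c\min\{\rho,t_0\}^3,\qquad\text{where }\rho:=\osc{u-u^*}.
\end{equation}
By~\eqref{eq:lip}, $X$ is invariant under translations by the subspace $Z:=\{s:\osc{s}=0\}$. We may therefore assume that $u=u^*+\rho s$, with $s$ in the compact set $\Sigma:=\{s\in Z^\perp:\osc{s}=1\}$.

Fix an ordered pair $j\sim j'$, and put $y:=M_j-M_{j'}$ and $f(t):=y^TX(u^*+ts)$. It suffices to bound $f(\rho)-f(0)$ by the right-hand side of~\eqref{eq:cubic}. Let $a(t)$ and $\xi(t)$ be the vectors of Proposition~\ref{prop:key} at $u^*+ts$. Then
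\begin{equation}\label{eq:fprime}
f'(t)=-\xi(t)^Ta'(t)\le1-c_\A\sum_i|\xi_i(t)|\left(|a_i(t)|-\tfrac\A2\right)^2.
\end{equation}
By compactness, $f''$ and the entries of $\xi,\xi',a',a''$ are bounded in absolute value by some $K\ge1$, uniformly in $t\in[0,1]$, $s\in\Sigma$ and $(j,j')$. Set $c_1:=1/(4nK)$ and $t_0:=c_1/K$. As $f'\le1$ everywhere, we only need to consider $\rho\le t_0$.

If $f'(0)\le1/2$, then $f'\le3/4$ on $[0,t_0]$, so $f(\rho)-f(0)\le\rho-\rho^3/4$.

If $f'(0)>1/2$, some index $i$ has $|\xi_i(0)a_i'(0)|\ge1/(2n)$. Both factors are then at least $2c_1$ in absolute value, and so $|\xi_i|\ge c_1$ and $|a_i'|\ge c_1$ on $[0,t_0]$. In particular, $a_i$ is monotone there. The set of $t\in[0,\rho]$ at which $a_i(t)$ is within $c_1\rho/8$ of $\A/2$ or of $-\A/2$ thus has measure at most $\rho/2$. Integrating~\eqref{eq:fprime} gives $f(\rho)-f(0)\le\rho-c_\A c_1^3\rho^3/128$. This proves~\eqref{eq:cubic}.

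If $x\in\Omega$, then $u=b+M^Tx$ is a fixed point of $\Phi$, and~\eqref{eq:cubic} forces $\rho=0$. Hence $x=X(u)=X(u^*)=x^*$.

Finally, let $x$ be near $x^*$ and let $u:=b+M^Tx$. Since $D_xH(x^*,u^*)$ is nonsingular,
\[
\|x-X(u)\|=O\big(\|H(x,u)-H(X(u),u)\|\big)=O(\|h(x)\|).
\]
By~\eqref{eq:cubic}, $c\rho^3\le\osc{u-\Phi(u)}=\osc{M^T(x-X(u))}=O(\|h(x)\|)$. Using~\eqref{eq:lip} once more,
\[
\|x-x^*\|\le\|x-X(u)\|+\|X(u)-X(u^*)\|=O(\|h(x)\|+\rho)=O(\|h(x)\|^{1/3}).\qedhere
\]
\end{proof}

\subsection{A polynomial time algorithm below the threshold}

An instance of the problem \textsc{Steady-State} is a mass conserving system~\eqref{eq:h} together with a tolerance $\varepsilon\in{]0,1[}$. The entries of $F$ and $R$ are written in unary, and all other data, including $\varepsilon$, are rationals written in binary. The task is to find a rational $c\in\R^m_{++}$ with $\|h(\ln c)\|_\infty\le\varepsilon$. We denote by $\mathcal N(\gamma,\alpha)$ the class of mass conserving systems with $\Gamma\le\gamma$ and $\A\le\alpha$.

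Theorem~\ref{thm:below}(ii) does not immediately give a polynomial algorithm, because steady state concentrations can be doubly exponentially small. We deal with this by perturbing the totals and truncating the speeds.

\begin{theorem}\label{thm:poly}
Fix $\gamma,\alpha\ge0$ with $q:=\gamma\tanh(\alpha/4)<1$. Then \textsc{Steady-State} on $\mathcal N(\gamma,\alpha)$ can be solved in polynomial time.
\end{theorem}

\begin{proof}
Call a positive number \emph{moderate} if the absolute value of its logarithm is bounded by a fixed polynomial in the input length. By mass conservation, the polytope $\mathcal P:=\{c\ge0:Lc=l_0\}$ lies in a ball of moderate radius. The polynomial mapping $c\mapsto h(\ln c)$ has a moderate Lipschitz constant on that ball.

\emph{Step 1: perturbing the totals.} Let $p^T$ be a row of $L_S^{-1}L$, where $S$ is any column basis of $L$. Then $p^T(c_0+(t,t^2,\dots,t^m)^T)$ is a nonzero polynomial in $t$, whose nonzero coefficients have moderate absolute values. For a sufficiently small moderate $t$, the same for all $p$, its lowest nonzero term dominates. Replacing $c_0$ by $c_0+(t,\dots,t^m)^T$ changes $h$ by at most $\varepsilon/4$ and makes every $|p^Tc_0|$ moderate.

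There is now a moderate $\rho_0$ such that, for every $c\in\mathcal P$, the set $\{i:c_i\ge\rho_0\}$ contains a column basis of $L$. Indeed, if it did not, one of the vectors $p$ would vanish on this set. This would give $|p^Tc_0|=|p^Tc|\le\rho_0\|p\|_1$, which is false for small moderate $\rho_0$.

\emph{Step 2: evaluating $X$.} Let $\rho<1$ be moderate. We show that, for $u\in[\ln\rho,0]^n$, one can compute $X(u)$ to any moderate accuracy in polynomial time. We use the ellipsoid method~\cite{GLS}. It approximates the minimiser of a strongly convex function over a rational polytope in polynomial time, provided that the function can be evaluated in polynomial time and that its modulus, its Lipschitz constant and the accuracy are moderate.

Problem~\eqref{eq:P1} has modulus at least $\rho/4$, and its solution lies in $[-\alpha,\alpha]^n$. Using $\kappa-a\in\im N^T$ as the variable, we can thus compute $a$ and $\hat x$. Next, $c:=\exp(X(u))$ minimises $\sum_ic_i(\ln c_i-1-\hat x_i)$ over $\mathcal P$, because $\ln c-\hat x\in\im L^T$. This function has a moderate modulus of strong convexity. Shrinking $\mathcal P$ towards $c_0$ by a small moderate amount gives it a moderate Lipschitz constant, at a negligible cost in the optimal value. So we can compute $c$ to any moderate absolute accuracy. By Step~1, we can then select a column basis $S$ of $L$ with $c_S\ge\rho_0/2$ and recover
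\[
X(u)=\hat x+L^TL_S^{-T}(\ln c_S-\hat x_S).
\]

\emph{Step 3: truncating the speeds.} Define
\[
\pi(u)_j:=\max\Big\{u_j,\ \ln\rho+\max_{j'\sim j}u_{j'}\Big\},\qquad
\Pi(u)_j:=\pi(u)_j-\max_{j'\sim j}u_{j'}.
\]
On each class of $\sim$, the mapping $\pi$ preserves order and commutes with the addition of constants. Hence the entries of $\pi(u)-\pi(u')$ on a class lie between the smallest and the largest entry of $u-u'$ on that class. Since $\osc{\Pi(u)-\pi(u)}=0$, the mapping $\Pi$ is nonexpansive for $\osc{\cdot}$.

By~\eqref{eq:contr}, the continuous self-map $\Pi\circ\Phi$ of $[\ln\rho,0]^n$ contracts $\osc{\cdot}$ by the factor $q$. Let $u^\circ$ be a fixed point, and put $\tilde x:=X(u^\circ)$ and $\tilde u:=b+M^T\tilde x$. Then $\tilde x=X(\Pi(\tilde u))=X(\pi(\tilde u))$, so $H(\tilde x,\pi(\tilde u))=0$. Moreover,
\[
\|v(\tilde x,\tilde u)-v(\tilde x,\pi(\tilde u))\|_\infty\le2\rho\sinh(\alpha/2)\max_je^{\tilde u_j}.
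\]
As $\exp(\tilde x)\in\mathcal P$ and $M\ge0$, the last maximum has a moderate upper bound independent of $\rho$. We can therefore choose a moderate $\rho$ for which $\|h(\tilde x)\|_\infty\le\varepsilon/4$.

\emph{Step 4: iterating.} Starting at $0$, iterate $\Pi\circ\Phi$ within $[\ln\rho,0]^n$, with an error of at most $\varepsilon'$ in each entry. The $k$th iterate $u_k$ satisfies $\osc{u_k-u^\circ}\le q^k|\ln\rho|+2\varepsilon'/(1-q)$. By Cramer's rule, the synthesis lengths of the unit vectors have a moderate upper bound. So, by~\eqref{eq:lip}, polynomially many steps with a moderate $\varepsilon'$ give $\tilde x$ to any moderate accuracy. We output a sufficiently close positive rational approximation of $\exp(\tilde x)$.
\end{proof}

\section{Degeneracy and hardness above the threshold}\label{sec:above}

Throughout this section, $\gamma\ge2$ is an integer and $\gamma\tanh(\alpha/4)>1$. Fix a rational $\omega\in{]1,e^{\alpha/2}]}$ such that $\tau_0:=\frac{\omega-1}{\omega+1}>\frac1\gamma$, and let
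\[
\sigma(t):=\ln\frac{\omega e^t+1}{e^t+\omega},\qquad\text{so that}\qquad
\sigma'(t)=\frac{\omega^2-1}{1+\omega^2+2\omega\cosh t}.
\]
This function is odd, increasing, bounded by $\ln\omega$ and strictly concave on $[0,\infty[$, and $\sigma'(0)=\tau_0$.

\subsection{Switch networks}

Let $\lambda\in{]0,1]}$ be a parameter. A \emph{switch} $i$ has two species $A_i$ and $B_i$, with total concentration~$1$, and finitely many reactions
\[
Y+A_i\rightleftharpoons Y+B_i.
\]
Each \emph{catalyst} has the form $Y=\nu B_j$, for some switch $j$ and integer $\nu\ge0$. In every switch the empty catalyst is present, one catalyst may have $\nu\le\gamma-1$, and all the others have $\nu\le1$. Each reaction has positive \emph{weights} $(p_Y,q_Y)$ with $\omega^{-1}\le p_Y/q_Y\le\omega$. Its rate constants are
\[
k_f=p_Y(1+\lambda^{-1})^\nu,\qquad k_r=\lambda^{-1}q_Y(1+\lambda^{-1})^\nu.
\]

Every network of switches belongs to $\mathcal N(\gamma,\alpha)$. Indeed, its elementary cycles consist of two reactions of one switch, run in opposite directions, so $\A\le2\ln\omega\le\alpha$. Every nonsingular $r\times r$ submatrix of $N$ is a signed permutation matrix, so $\ell(y)\le\|y\|_1$. For $j\sim j'$, the vector $M_j-M_{j'}$ is a difference of two catalysts of one switch, so $\Gamma\le\gamma$. Each side of a reaction has at most $\gamma$ molecules; in particular, the network is bimolecular when $\gamma=2$. The uncatalysed reactions ensure the condition $\rank[F,R]=m$ imposed in~\cite{AAFV}.

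We use $A_i,B_i$ also for the concentrations, and set $z_i:=\ln(B_i/(\lambda A_i))$. For $Y=\nu B_j$, let $\hat Y:=((1+\lambda^{-1})B_j)^\nu$. The components of $h$ belonging to switch $i$ are $A_i+B_i-1$ and
\begin{equation}\label{eq:switch}
P_iA_i-\lambda^{-1}Q_iB_i=A_i(P_i-Q_ie^{z_i}),\qquad P_i:=\sum_Yp_Y\hat Y,\quad Q_i:=\sum_Yq_Y\hat Y.
\end{equation}
Note that
\begin{equation}\label{eq:beta}
(1+\lambda^{-1})B_j=(A_j+B_j)\,\beta(z_j),\qquad\text{where }\beta(t):=\frac{(1+\lambda)e^t}{1+\lambda e^t}.
\end{equation}

A \emph{pair} $i$ consists of two switches $i^+$ and $i^-$ with the same catalysts and with the weights $p_Y$ and $q_Y$ interchanged. Its \emph{value} is $z_i:=z_{i^+}$. When~\eqref{eq:switch} vanishes for both switches, $z_{i^-}=-z_i$.

A \emph{gate} with input pairs $j,k$ and bias $\vartheta>0$ is a pair whose positive switch has the catalysts $(\gamma-1)B_{j^+}$, $B_{k^-}$ and $0$, with weights $(\vartheta\omega,\vartheta)$, $(1,\omega)$ and $(\lambda,\lambda)$. Its value at a steady state is
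\[
G_\lambda(z_j,z_k):=\ln\frac{\vartheta\omega\beta(z_j)^{\gamma-1}+\beta(-z_k)+\lambda}{\vartheta\beta(z_j)^{\gamma-1}+\omega\beta(-z_k)+\lambda}.
\]
This expression is analytic in $(\lambda,z_j,z_k)$ up to and including $\lambda=0$, where
\[
G_0(z_j,z_k)=\sigma\big(\ln\vartheta+(\gamma-1)z_j+z_k\big).
\]
Interchanging the two switches of a gate gives a \emph{negated gate}. An \emph{amplifier} is a gate with $j=k$ and $\vartheta=1$. It computes $\varphi_\lambda(t):=G_\lambda(t,t)$, which satisfies $\varphi_\lambda(0)=0$ and $\varphi_0'(0)=\gamma\tau_0>1$. Both constructions below rest on this last inequality.

\subsection{Singularities of arbitrary order}

\begin{theorem}\label{thm:jets}
Let $g:(\R^d,0)\to(\R^d,0)$ be an analytic germ and $k\ge1$ an integer. There is a switch network in $\mathcal N(\gamma,\alpha)$ with a steady state $x^*$ and analytic coordinates $(z,w)\in\R^d\times\R^{m-d}$ centred at $x^*$ in which
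\[
h=E(z,w)\begin{pmatrix}\tilde g(z)\\ w\end{pmatrix},\qquad\tilde g(z)=g(z)+O(\|z\|^{k+1}),
\]
where $E$ is an invertible analytic matrix. In particular, for every $k\ge1$, some system in $\mathcal N(\gamma,\alpha)$ has an isolated steady state at which the best order of H\"older metric subregularity is exactly $1/k$.
\end{theorem}

\begin{proof}
Fix $\lambda$ so small that $\mu:=\varphi_\lambda'(0)>1$, and write $\varphi:=\varphi_\lambda$. Start with $d$ \emph{free} switches, with variables $z=(z_1,\dots,z_d)$, whose reactions will be chosen last. Add finitely many auxiliary switches one at a time, taking the catalysts of each from the free switches and the earlier auxiliary ones. If all totals are $1$ and~\eqref{eq:switch} vanishes for the auxiliary switches, then each auxiliary variable is an analytic function of $z$. We call every function obtainable in this way a \emph{signal}.

For $i\le d$, let $\mathcal C_i$ be the convex cone generated by the functions
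\[
\beta(f(z))\left(\omega-e^{z_i}\right)\quad\text{and}\quad\beta(f(z))\left(\omega^{-1}-e^{z_i}\right),\qquad f\text{ a signal}.
\]
We claim that every polynomial of degree at most $k$ is the Taylor polynomial of order $k$ at $0$ of an element of $\mathcal C_i$.

Suppose not. A proper convex cone in a finite-dimensional space lies in a closed half-space. So some nonzero linear combination $\Lambda$ of partial derivatives at $0$ is nonnegative on $\mathcal C_i$. Let $k'\le k$ be its order and $\Lambda_0$ its principal symbol, a nonzero homogeneous polynomial of degree $k'$. Choose $y\in\R^d_{++}$ with $\sum_jy_j=1$ and $\Lambda_0(y)\ne0$.

By Koenigs' theorem \cite[Theorem~8.2]{Milnor}, there is an analytic germ $K$ with $K(0)=0$, $K'(0)=1$ and $\varphi(K(t))=K(\mu t)$. The function $\varphi$ is analytic and bounded on $\R$, so this identity extends $K$ to a bounded analytic function on $\R$. Then $\Psi(t):=\beta(K(\tau_0t))$ is analytic, bounded and nonconstant, and hence not a polynomial. We may thus choose $t$, as close to $0$ as we wish, with $\Psi^{(k')}(t)\ne0$.

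For an integer $D\ge1$, let $\vartheta:=\exp(\mu^{-D}t)$. Consider the pair whose positive switch has the catalysts $B_1,\dots,B_d$ with weights $(\vartheta\omega y_j,\vartheta y_j)$, and the empty catalyst with weights $(1,\omega)$. Its value is
\[
f_D(z)=\sigma\Big(\mu^{-D}t+\ln\sum_jy_j\beta(z_j)\Big).
\]
Appending $D$ amplifiers shows that $\varphi^D(f_D(z))$ is a signal, where $\varphi^D$ is the $D$th iterate. Put $\Psi_D(z):=\beta(\varphi^D(f_D(z)))$. As $D\to\infty$,
\[
\Psi_D(\mu^{-D}z)=\beta\Big(K\big(\mu^DK^{-1}(f_D(\mu^{-D}z))\big)\Big)\longrightarrow\Psi\big(t+\beta'(0)y^Tz\big)
\]
uniformly on a complex neighbourhood of $z=0$. All derivatives at $0$ therefore converge. In particular, the derivatives of $\Psi_D$ of order less than $k'$ at $0$ are $o(\mu^{Dk'})$, and Leibniz's rule gives
\[
\mu^{-Dk'}\Lambda\Big(\Psi_D\cdot(\omega^{\pm1}-e^{z_i})\Big)\longrightarrow(\omega^{\pm1}-1)\,\Psi^{(k')}(t)\,\beta'(0)^{k'}\Lambda_0(y).
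\]
The two limits are nonzero and have opposite signs. This contradiction proves the claim.

For each $i\le d$, choose an element of $\mathcal C_i$ that agrees with $g_i(z)-(1-e^{z_i})$ up to order $k$. It is a finite sum $\sum_f\beta(f)(p_f-q_fe^{z_i})$, with positive coefficients satisfying $\omega^{-1}\le p_f/q_f\le\omega$. Include in the network all the auxiliary switches needed for these signals. For each $f$, give the free switch $i$ a reaction with weights $(p_f,q_f)$, catalysed by one molecule $B_j$ of the switch that computes $f$. Give it also the uncatalysed reaction with weights $(1,1)$.

Let $w$ consist of the differences $A_j+B_j-1$ for all switches, and of the differences between the auxiliary variables and their signals. Then $(z,w)$ are analytic coordinates. On $\{w=0\}$, the component~\eqref{eq:switch} of the free switch $i$ is $A_i\tilde g_i(z)$, where $\tilde g$ agrees with $g$ up to order $k$. All the other components of $h$ vanish on $\{w=0\}$, and their derivative with respect to $w$ is triangular with nonzero diagonal. Taylor expansion in $w$ gives the stated factorisation, with $E$ block triangular and invertible near the origin.

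For the last assertion, take $d=1$ and $g(z)=z^k$. Then $\|h\|$ is comparable to $|z|^k+\|w\|$ near $x^*$.
\end{proof}

\begin{remark}
If $\frac12\|h\|^2$ satisfies the \L{}ojasiewicz gradient inequality at $x^*$ with exponent $\theta$, then the usual bound on the length of gradient trajectories~\cite{Kurdyka} gives H\"older metric subregularity of order $2(1-\theta)$. In the last example, therefore, $\theta\ge1-\frac1{2k}$, and \cite[Theorem~2]{AAFV} applies only when $\eta<1/k$. No single value of $\eta$ is covered by that theorem for the whole class $\mathcal N(\gamma,\alpha)$.
\end{remark}

\subsection{PPAD-completeness}

An instance of \textsc{Pure-Circuit} is a finite set of nodes together with NOR and PURIFY constraints, each node being the output of exactly one constraint. One seeks an assignment of the symbols $0,1,\bot$ to the nodes that obeys the following rules.
\begin{itemize}
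\item NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{fact}[{\cite[Theorem~2.1]{DFHM}}]\label{fact:pure}
\textsc{Pure-Circuit} is PPAD-complete.
\end{fact}

We first check that gates remain accurate at approximate solutions.

\begin{lemma}\label{lem:robust}
Fix $\varepsilon_1>0$ and a finite set of biases. There are rational $\lambda,\varepsilon>0$ such that, in every network made of gates and negated gates with these biases, $\|h(x)\|_\infty\le\varepsilon$ implies $|z_i\mp G_0(z_j,z_k)|\le\varepsilon_1$ for each gate $i$ with inputs $j,k$. The lower sign refers to negated gates.
\end{lemma}

\begin{proof}
Choose $\lambda$ so that $|G_\lambda-G_0|\le\varepsilon_1/2$ whenever $|z_j|,|z_k|\le1+\ln\omega$. The constants implicit below depend on $\lambda$, $\gamma$ and $\omega$, but not on the network. The uncatalysed reaction of each switch $i$ gives $P_i+\lambda^{-1}Q_i\ge1$. Solving its two equations for $A_i$ and $B_i$, we obtain
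\[
A_i=\frac{Q_i}{\lambda P_i+Q_i}+O(\varepsilon),\qquad B_i=\frac{\lambda P_i}{\lambda P_i+Q_i}+O(\varepsilon).
\]
Both fractions are bounded away from zero, since $\omega^{-1}\le P_i/Q_i\le\omega$. Hence $z_i=\ln(P_i/Q_i)+O(\varepsilon)$. For small $\varepsilon$ this gives $|z_i|\le1+\ln\omega$, and the two variables of each pair are opposite up to $O(\varepsilon)$. By~\eqref{eq:beta}, the value of each gate is $\pm G_\lambda(z_j,z_k)+O(\varepsilon)$. It remains to take $\varepsilon$ small.
\end{proof}

\begin{theorem}\label{thm:ppad}
Let $\gamma\ge2$ be an integer and $\gamma\tanh(\alpha/4)>1$. Then \textsc{Steady-State} on $\mathcal N(\gamma,\alpha)$ is PPAD-complete. It is PPAD-hard already for a fixed tolerance $\varepsilon>0$ and for switch networks whose rate constants lie in a fixed finite set. These networks are bimolecular when $\gamma=2$.
\end{theorem}

\begin{proof}
\emph{Hardness.} The function $\varphi_0(t)=\sigma(\gamma t)$ is odd, increasing, bounded and strictly concave on $[0,\infty[$, and $\varphi_0'(0)>1$. It has a unique positive fixed point $\zeta$, which attracts every positive number. Put $\rho:=\zeta/(4\gamma)$. Choose $D$ such that $\varphi_0^D$ maps $[\sigma(\zeta/2),\ln\omega]$ into $[\zeta-\rho/2,\zeta+\rho/2]$, and let $\varepsilon_1:=\rho/(2(D+1)\gamma^D)$.

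A \emph{comparator} is a gate followed by a chain of $D$ amplifiers. Let $t:=\ln\vartheta+(\gamma-1)z_j+z_k$ be the argument of its first gate and $z$ the value of its last amplifier. Suppose that every gate has an error of at most $\varepsilon_1$. Since $\varphi_0$ is $\gamma$-Lipschitz, $|z-\varphi_0^D(\sigma(t))|\le\rho/2$. Consequently,
\begin{equation}\label{eq:comp}
|z|\le\zeta+\rho,\qquad t\ge\tfrac\zeta2\ \Rightarrow\ z\ge\zeta-\rho,\qquad t\le-\tfrac\zeta2\ \Rightarrow\ z\le-\zeta+\rho.
\end{equation}
If the first gate is negated, the same holds for $-z$.

Represent each node of a \textsc{Pure-Circuit} instance by the last pair of a comparator. Read its value as $1$ if $z\ge\zeta-\rho$, as $0$ if $z\le-\zeta+\rho$, and as $\bot$ otherwise. Three rational biases are used, each with $\ln\vartheta$ within $\zeta/4$ of the target stated below.

For a NOR constraint with inputs $j,k$, take a negated comparator with target $(\gamma-1)\zeta$. If both inputs read $0$, then $t\le-\zeta+\gamma\rho+\zeta/4=-\zeta/2$. If one of them reads $1$, the other has value at least $-\zeta-\rho$, and so
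\[
t\ge\min\{1,2\gamma-3\}\,\zeta-\gamma\rho-\zeta/4=\zeta/2.
\]
By~\eqref{eq:comp}, the constraint is satisfied.

For a PURIFY constraint with input $j$, take two comparators with $k=j$ and targets $\pm\gamma\zeta/2$. Their arguments $t_\pm$ are within $\zeta/4$ of $\gamma z_j\pm\gamma\zeta/2$. If $z_j\ge0$, then $t_+\ge\zeta/2$, and if $z_j\le0$, then $t_-\le-\zeta/2$. So at least one output lies in $\{0,1\}$. If $j$ reads $1$, then $t_\pm\ge\gamma\zeta/2-\gamma\rho-\zeta/4\ge\zeta/2$, and both outputs read $1$. The case in which $j$ reads $0$ is symmetric.

Take $\lambda$ and $\varepsilon$ from Lemma~\ref{lem:robust}. The network has a bounded number of species and reactions per node, and every $x$ with $\|h(x)\|_\infty\le\varepsilon$ yields a solution of the instance. The two cut-offs $e^{\pm(\zeta-\rho)}$ are fixed algebraic numbers, so the symbols can be read from rational concentrations in polynomial time. Hardness follows from Fact~\ref{fact:pure}.

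\emph{Membership.} This holds for all mass conserving systems. Let $f(c)$ be $N$ times the vector of net rates at the concentration $c$, and let $\mathcal P$ be as in the proof of Theorem~\ref{thm:poly}. Every monomial with a negative coefficient in $f_i$ is divisible by $c_i$. Hence $c\mapsto c+tf(c)$ maps $\mathcal P$ into itself for a small moderate $t$. This mapping is computable in polynomial time and has a moderate Lipschitz constant. Finding an approximate fixed point of such a mapping, with the tolerance given in binary, is in PPAD~\cite[Section~2]{EY}. The tolerance $t\varepsilon/2$ gives $c\in\mathcal P$ with $\|f(c)\|_\infty\le\varepsilon/2$, and moving $c$ slightly towards $c_0$ gives a positive solution.
\end{proof}

\section{Conclusion and further research}\label{sec:conclusion}

For every integer $\gamma\ge2$, the behaviour of~\eqref{eq:h} on the class $\mathcal N(\gamma,\alpha)$ changes at the single value
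\[
\alpha^*=2\ln\frac{\gamma+1}{\gamma-1}.
\]
The largest order of H\"older metric subregularity valid throughout the class is $1$ below $\alpha^*$ and $1/3$ at $\alpha^*$. Above $\alpha^*$ there is no such order. Approximate steady states can be found in polynomial time below $\alpha^*$. Above it, no method can reach a sufficiently small fixed residual in polynomial time, unless every problem in PPAD can be solved in polynomial time.

The threshold is sharp for these classes, not for each network, and a particular network may remain regular far beyond it. Strongly driven metabolic models should be expected to lie above it, so a guarantee for them must use structure beyond $\Gamma$ and $\A$. We have not determined the complexity at $\alpha^*$ itself, nor the cost of computing $\Gamma$. We also make no claim about the dynamical stability of the unique steady state.

\end{document}
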